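# On lifting P-matrices to $\mathbf P_2$-transformations in semidefinite linear complementarity problems

Claude

*Autonomous unpublished manuscript*

ABSTRACT

A linear complementarity problem becomes a semidefinite one when its variables are placed on the diagonal of a symmetric matrix, but this can destroy global unique solvability (**GUS**). We show that uniqueness survives if the diagonal entries are repeated with geometrically growing multiplicities. Thus every **P**-matrix is an orthogonal direct summand of a transformation on some $\mathcal S^n$ that has the $\mathbf P_2$-property and a Lipschitz solution map. The same holds for Cartesian **P**-transformations on products of semidefinite cones.

We then bound the order $n$ of lifts that act by a diagonal rescaling of the matrix on the repeated-diagonal subspace, and by a linear map of its orthogonal complement into itself. Suppose that one such scheme must give **GUS** for all $m\times m$ **P**-matrices whose condition number, defined below, is at most $\kappa\ge2$. Then the least order lies between $(c\kappa)^{2(m-1)}$ and $(C\kappa\log\kappa)^{2(m-1)}$, with absolute constants $c,C>0$. For block preserving schemes, we give explicit **P**-matrices that need exponential order even when the scheme is chosen for the matrix.

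## 1. INTRODUCTION

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices with the trace inner product. For a linear map $L:\mathcal S^n\to\mathcal S^n$ and $Q\in\mathcal S^n$, the *semidefinite linear complementarity problem* SDLCP$(L,Q)$ asks for an $X$ with
$$X\succeq0,\qquad L(X)+Q\succeq0,\qquad \langle X,L(X)+Q\rangle=0 .$$
Following Gowda and Song [6], one says that $L$

(a) is *strictly monotone* if $\langle L(X),X\rangle>0$ for $X\ne0$;

(b) has the **GUS**-*property* if SDLCP$(L,Q)$ has exactly one solution for each $Q$;

(c) has the **P**-*property* if $XL(X)=L(X)X\preceq0$ forces $X=0$;

(d) has the $\mathbf P_2$-*property* if $X,Y\succeq0$ and $(X-Y)L(X-Y)(X+Y)\preceq0$ force $X=Y$.

By [6] and [11],
$$\text{strict monotonicity}\ \Rightarrow\ \mathbf P_2\ \Rightarrow\ \mathbf{GUS}\ \Rightarrow\ \mathbf P. \tag{1}$$

Properties (b)–(d) were designed to carry the theory of **P**-matrices over to the semidefinite cone. For the standard problem LCP$(M,q)$, the counterpart of each says that $M$ has positive principal minors [4]. It is less clear how much of that theory lies on the non-monotone side of (1). Gowda, Song, and Ravindran [8] proved that (1) collapses for self-adjoint transformations and for normal Lyapunov and Stein transformations. They also found a non-monotone family: $M_A(X):=AXA^T$ has the $\mathbf P_2$-property whenever the possibly nonsymmetric matrix $A$ is positive definite. This leads to the question studied here.

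*Do the uniquely solvable semidefinite problems contain all the uniquely solvable standard problems? If so, in what order $n$?*

The usual way to place an LCP inside an SDLCP is the *relaxation transformation* [7], [13]. It applies $M$ to the diagonal of $X$ and keeps the other entries. It has the **P**-property exactly when $M$ is a **P**-matrix. Jeyaraman and Vetrivel [9] showed that if it has the Lipschitzian **Q**-property, then $M$ is a **P**-matrix. Recently, Pratihar, Gowda, and Sivakumar [12] transferred solvability results through the variant that annihilates the off-diagonal entries. These results do not carry uniqueness from $M$ to $\mathcal S^n$. In fact, the relaxation of a $2\times2$ **P**-matrix can fail to be **GUS** (see Section 3).

We obtain the following results.

First, we repeat the $i$th diagonal entry $k_i$ times. We show that *$M$ is a **P**-matrix if and only if the resulting relaxation has the $\mathbf P_2$-property for suitable $k_1,\dots,k_m$* (Theorem 3 and Corollary 4). The relaxation is orthogonally similar to $M\oplus I$, so every **P**-matrix occurs inside a $\mathbf P_2$-transformation. The reason is that the projection onto the semidefinite cone couples blocks of very different ranks only weakly, uniformly over all base points.

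Second, we show that this separation of ranks is forced. We allow any multiplicities, any positive diagonal rescaling, and *any* linear map of the orthogonal complement of the repeated-diagonal matrices into itself. Suppose that one choice of these data must give **GUS** for all $m\times m$ **P**-matrices with condition number at most $\kappa\ge2$, in the sense of (6). Then the least possible order $n(m,\kappa)$ satisfies
$$(c\kappa)^{2(m-1)}\le n(m,\kappa)\le(C\kappa\log\kappa)^{2(m-1)}$$
(Theorem 7). Since order $m$ suffices for the **P**-property, this is an exponential separation between the last two properties in (1).

Third, for block preserving schemes (Definition 6), which include the constructions cited above, we give explicit integer **P**-matrices that need exponential order even when all the data may depend on the matrix (Theorem 8).

## 2. PRELIMINARIES

The relations $\succeq$ and $\preceq$ include symmetry. We write $\|X\|_p$ for the Schatten $p$-norm, so that $\|X\|:=\|X\|_2$ is the Frobenius norm and $\|X\|_\infty$ is the largest singular value. Linear maps between Euclidean spaces carry the operator norm. The adjoint of $L$ is $L^T$, the identity map is $\mathrm{Id}$, and $A\otimes B$ is the map $X\mapsto\langle B,X\rangle A$. The letters $c,C,c_0,C_1$ denote positive absolute constants; $c$ and $C$ may change from line to line.

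For an index set $\alpha$, we identify $\mathcal S^{|\alpha|}$ with the matrices that vanish outside $\alpha\times\alpha$. The *principal subtransformation* of $L$, introduced in [8], is $L_{\alpha\alpha}(X):=[L(X)]_{\alpha\alpha}$ for $X\in\mathcal S^{|\alpha|}$.

Write $X=X^+-X^-$ for the decomposition into positive and negative parts. We use the following theorem of Caspers, Montgomery-Smith, Potapov, and Sukochev [1]: there is a constant $c_0$ such that, for all $n$,
$$\|A^+-B^+\|_p\le c_0\,p\,\|A-B\|_p\qquad(A,B\in\mathcal S^n,\ 2\le p<\infty). \tag{2}$$
The existence of a bound independent of $n$ goes back to Davies [5].

A pair $(X,Y)$ is *complementary* if $X,Y\succeq0$ and $XY=0$. We call the difference of two complementary pairs a *secant*. We also put
$$\mathcal F:=\{(H,-WHW): H\in\mathcal S^n,\ W\succ0\};$$
here $W$ plays the role of a Nesterov–Todd scaling [10]. A direct sum of secants is a secant. For invertible $G$, the *congruence*
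$$(H,K)\mapsto(G^{-1}HG^{-T},\,G^TKG)$$
preserves secants, $\mathcal F$, and the closure $\overline{\mathcal F}$.

If $H,K$ are diagonal and $HK\preceq0$, then $(H,K)=(H^+,K^+)-(H^-,K^-)$ is a secant. It also belongs to $\overline{\mathcal F}$, being a limit of diagonal pairs with negative definite product.

We have the criterion
$$L\text{ has the }\mathbf{GUS}\text{-property}\iff (H,L(H))\text{ is a secant only for }H=0. \tag{3}$$
Indeed, the right side says that no SDLCP$(L,Q)$ has two solutions. By the observation on diagonal pairs it implies the **P**-property, which gives solvability for all $Q$ [6].

Part (b) of the next lemma uses the congruence argument from the proof of Theorem 5 in [8].

LEMMA 1. *Let $H,K\in\mathcal S^n$.*

(a) *If $H\in\mathcal S^{|\alpha|}$ and $K_{\alpha\alpha}=-WHW$ for a positive definite $W\in\mathcal S^{|\alpha|}$, then $(H,K)$ is a secant.*

(b) *If $H=X-X'$ with $X,X'\succeq0$ and $HK(X+X')\preceq0$, then $(H,K)\in\overline{\mathcal F}$. In particular, every secant belongs to $\overline{\mathcal F}$.*

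*Proof.* Consider first a pair of the form
$$H=\begin{bmatrix}H_1&0\\0&0\end{bmatrix},\qquad K=\begin{bmatrix}K_1&N\\N^T&S\end{bmatrix},\qquad H_1,K_1\text{ diagonal},\quad H_1K_1\prec0, \tag{4}$$
where either block may be absent. The congruence with
$$G=\begin{bmatrix}I&-K_1^{-1}N\\0&I\end{bmatrix}$$
fixes $H$ and makes $K$ block diagonal. An orthogonal congruence on the second block then gives a diagonal pair with nonpositive product. So every pair (4) is a secant and belongs to $\overline{\mathcal F}$.

(a) The congruence with $G=W^{-1/2}\oplus I$ gives $K_{\alpha\alpha}=-H$. Diagonalizing $H$ within $\alpha$ and listing its nonzero entries first produces the form (4).

(b) After a congruence, $X+X'=I_r\oplus0$. Then $H=H_1\oplus0$, and the hypothesis reads $H_1K_1\preceq0$, where $K_1$ is the leading $r\times r$ block of $K$. Thus $H_1$ and $K_1$ commute and may be taken diagonal. Arbitrarily small changes of their diagonal entries give pairs of the form (4).

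Finally, a secant $(H,K)=(X-X',Y-Y')$ satisfies $HK(X+X')=-XY'X-X'YX'\preceq0$. $\square$

LEMMA 2. *For $W\succ0$, the map $T_W:=(\mathrm{Id}+M_W)^{-1}$ is self-adjoint with spectrum in $[0,1]$, and*
$$\|T_W(Z)\|_p\le c_0\,p\,\|Z\|_p\qquad(Z\in\mathcal S^n,\ 2\le p<\infty).$$

*Proof.* The first assertion holds because $M_W$ is self-adjoint and positive definite. Let $H=T_W(Z)$ and $K=-WHW$, so that $Z=H-K$. By Lemma 1(a), $(H,K)=(X,Y)-(X',Y')$ for two complementary pairs. Put $A=X-Y$ and $B=X'-Y'$. Then $A-B=Z$ and $A^+-B^+=H$, and (2) applies. $\square$

## 3. RELAXATION TRANSFORMATIONS AND THE $\mathbf P_2$-PROPERTY

It costs nothing to start from a product $\mathcal V=\mathcal S^{r_1}\times\cdots\times\mathcal S^{r_m}$, ordered by the product of the semidefinite cones. The standard LCP is the case $r_1=\dots=r_m=1$.

Given positive integers $k_1,\dots,k_m$, let $n=\sum r_ik_i$. Define the linear isometry $J:\mathcal V\to\mathcal S^n$ by
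$$J(x_1,\dots,x_m):=\bigoplus_{i=1}^m\frac1{\sqrt{k_i}}\,(\underbrace{x_i\oplus\dots\oplus x_i}_{k_i\text{ times}}).$$
For a linear map $M:\mathcal V\to\mathcal V$, the *relaxation with multiplicities $k_1,\dots,k_m$* is
$$R_M:=\mathrm{Id}+J(M-I)J^T. \tag{5}$$
We have $R_MJ=JM$, and $R_M$ is the identity on the orthogonal complement of $J\mathcal V$. Hence $x$ solves the complementarity problem for $(M,q)$ if and only if $Jx$ solves SDLCP$(R_M,Jq)$. The difficulty lies in the matrices $Q\notin J\mathcal V$.

**Example.** When all $r_i$ and $k_i$ equal 1, (5) is the relaxation of [7]. If $x$ is the diagonal of $X$, the $i$th diagonal entry of $XR_M(X)$ is $x_i(Mx)_i+\sum_{j\ne i}x_{ij}^2$. This gives the known fact that $R_M$ has the **P**-property when $M$ is a **P**-matrix. Now take
$$M=\begin{bmatrix}1&-8\\0&1\end{bmatrix},\qquad Q=\begin{bmatrix}9&-3\\-3&1\end{bmatrix},\qquad X=\begin{bmatrix}1&1\\1&1\end{bmatrix}.$$
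Then $Q\succeq0$ and $R_M(X)+Q=\begin{bmatrix}2&-2\\-2&2\end{bmatrix}$. Both $0$ and $X$ solve SDLCP$(R_M,Q)$, so **GUS** fails.

The map $M$ has the *Cartesian **P**-property* if $\max_i\langle x_i,(Mx)_i\rangle>0$ for all $x\neq0$ (cf. [2]). On $R^m$ this says that $M$ is a **P**-matrix.

Let $\mathcal D$ be the compact set of maps $D=D_1\oplus\dots\oplus D_m$, where $D_i$ is self-adjoint on $\mathcal S^{r_i}$ with spectrum in $[0,1]$. If $M$ has the Cartesian **P**-property, then $I+(M-I)D$ is invertible for each $D\in\mathcal D$. To see this, let $z$ be in its kernel and put $x=Dz$. Then
$$\langle x_i,(Mx)_i\rangle=-\langle D_iz_i,(I-D_i)z_i\rangle\le0$$
for all $i$, so $x=0$ and hence $z=0$. We can therefore define the condition number
$$\kappa(M):=\max_{D\in\mathcal D}\big\|(I+(M-I)D)^{-1}(M-I)\big\|. \tag{6}$$
It is a variant of the error bound constant of Chen and Xiang [3].

THEOREM 3. *Let $M$ have the Cartesian **P**-property. Suppose that $\rho\ge30$ satisfies $22c_0\,\kappa(M)\log\rho\le\sqrt\rho$, and that*
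$$k_{i+1}\ge\rho\,r_ik_i\qquad(1\le i<m).$$
*Then $R_M$ has the $\mathbf P_2$-property, and hence the **GUS**-property. The solution $X(Q)$ of SDLCP$(R_M,Q)$ satisfies*
$$\|X(Q)-X(Q')\|\le(1+2\kappa(M))\,\|Q-Q'\|\qquad(Q,Q'\in\mathcal S^n).$$

*Proof.* Fix $W\succ0$ and put $\Gamma:=J^TT_WJ$. Let $J_i$ be the restriction of $J$ to the $i$th factor, so that $\Gamma$ has blocks $\Gamma_{ij}=J_i^TT_WJ_j$. By Lemma 2, the block diagonal part $D$ of $\Gamma$ belongs to $\mathcal D$. We first show that $\Gamma-D$ is small, uniformly in $W$.

Let $p=\log\rho>2$, let $p'$ be the conjugate exponent, and put $\theta=\rho^{1/p-1/2}=e/\sqrt\rho\le\frac12$. We have
$$\|J_ix_i\|_{p'}=k_i^{\frac12-\frac1p}\|x_i\|_{p'}\le(r_ik_i)^{\frac12-\frac1p}\|x_i\|,\qquad \|J_jx_j\|_p\le k_j^{\frac1p-\frac12}\|x_j\|.$$
For $i<j$, Hölder's inequality and Lemma 2 give
$$\|\Gamma_{ji}\|=\|\Gamma_{ij}\|\le c_0\,p\left(\frac{r_ik_i}{k_j}\right)^{\frac12-\frac1p}\le c_0\,p\,\theta^{\,j-i}.$$
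Since $\Gamma-D$ is self-adjoint,
$$\|\Gamma-D\|\le\max_i\sum_{j\ne i}\|\Gamma_{ij}\|\le4c_0\,p\,\theta\le\frac{11c_0\log\rho}{\sqrt\rho}.$$
Consequently $\kappa(M)\|\Gamma-D\|\le\frac12$.

Now let $K=-WHW$, and put
$$Z:=H-K,\qquad V:=R_M(H)-K,\qquad u:=(M-I)J^TH.$$
Then $H=T_W(Z)$ and $Z=V-Ju$. Hence $u=(M-I)\big(J^TT_W(V)-\Gamma u\big)$, that is,
$$(I+(M-I)D)\,u=(M-I)\big(J^TT_W(V)-(\Gamma-D)u\big).$$
By (6), $\|u\|\le\kappa(M)\|V\|+\frac12\|u\|$. Since $\|H\|\le\|Z\|\le\|V\|+\|u\|$, we obtain
$$\|H\|\le(1+2\kappa(M))\,\|R_M(H)-K\|. \tag{7}$$
The constant does not depend on $W$, so (7) holds for every $(H,K)\in\overline{\mathcal F}$.

Suppose that $X,X'\succeq0$ and that $H=X-X'$ satisfies $HR_M(H)(X+X')\preceq0$. By Lemma 1(b), (7) applies with $K=R_M(H)$ and gives $H=0$. This is the $\mathbf P_2$-property.

Finally, $H=X(Q)-X(Q')$ and $K=R_M(H)+Q-Q'$ form a secant. Lemma 1(b) and (7) give the Lipschitz bound. $\square$

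COROLLARY 4. *For $M\in R^{m\times m}$, the following are equivalent:*

(a) *$M$ is a **P**-matrix.*

(b) *$R_M$ has the $\mathbf P_2$-property for some choice of multiplicities.*

(c) *$R_M$ has the **GUS**-property for some choice of multiplicities.*

*Moreover, for $\kappa\ge2$, the multiplicities $k_i=\rho^{\,i-1}$ with $\rho=\lceil(C\kappa\log\kappa)^2\rceil$ give the $\mathbf P_2$-property for all **P**-matrices with $\kappa(M)\le\kappa$.*

*Proof.* If $C$ is large enough, this $\rho$ satisfies the hypothesis of Theorem 3. That proves the last assertion and (a) ⇒ (b). The implication (b) ⇒ (c) is part of (1). Under (c), no LCP$(M,q)$ has two solutions. If $x_i(Mx)_i\le0$ for all $i$, then both $x^+$ and $x^-$ solve the problem with $q=(Mx)^+-Mx^+$, so $x=0$. Hence $M$ is a **P**-matrix. $\square$

**Remark.** Since $R_M$ is orthogonally similar to $M\oplus I$, it is strictly monotone only when $M$ is positive definite, and it is normal when $M$ is normal. So every **P**-matrix that is not positive definite gives a counterexample to the converse of the first implication in (1).

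## 4. PRINCIPAL SUBTRANSFORMATIONS AND RANK-ONE PERTURBATIONS

One might hope to shorten the multiplicities by replacing the identity on $(J\mathcal V)^\perp$ with a better map. The next theorem is the obstruction. It assumes no monotonicity and no bound on $\|L\|$ or $\|L^{-1}\|$.

THEOREM 5. *Let $E_1,E_2\in\mathcal S^n$ be orthogonal projections of ranks $1\le k_1\le k_2$, with $E_1E_2=0$. Let $L$ be linear on $\mathcal S^n$ with $L(E_i)=L^T(E_i)=E_i$ for $i=1,2$. Suppose that for all $i,j\in\{1,2\}$ there is a $t_{ij}>0$ such that $L+t\,E_i\otimes E_j$ has the **GUS**-property whenever $|t|\le t_{ij}$. Then*
$$k_1^2\,t_{12}\,t_{21}\le C_1 .$$

The idea is to construct a subspace such that every off-diagonal test matrix is close both to it and to its orthogonal complement. The distances are measured in the trace norm and are small when $t_{12}t_{21}$ is large. A Gaussian width argument, of the kind familiar from convex geometry, shows that they cannot be too small.

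*Proof.* We may assume that $E_1$ and $E_2$ project onto the first $k_1$ and the next $k_2$ coordinates. Let $\alpha$ be the set of these $\nu=k_1+k_2$ coordinates, and put
$$E_0:=I-E_1-E_2,\qquad\Lambda:=L_{\alpha\alpha}.$$
Both $\Lambda$ and $\Lambda^T$ fix $E_1$ and $E_2$.

*Step 1: two consequences of uniqueness.* For all $i,j\in\{1,2\}$,
$$(H,K)\text{ a secant},\quad K-L(H)=\sigma E_i\quad\Longrightarrow\quad|\langle E_j,H\rangle|\le|\sigma|/t_{ij}. \tag{8}$$
Otherwise $H\ne0$, the number $t=\sigma/\langle E_j,H\rangle$ satisfies $|t|<t_{ij}$, and $K=(L+tE_i\otimes E_j)(H)$. This contradicts (3).

Let $W\in\mathcal S^\nu$ be positive definite, and suppose that $(\Lambda+M_W)(H)=\sigma E_i$. By Lemma 1(a), $(H,L(H)-\sigma E_i)$ is a secant. Taking $\sigma=0$ and using (3), we see that $\Lambda+M_W$ is invertible. Taking $\sigma=1$, using (8), and passing to adjoints, we get
$$|\langle E_j,(\Lambda^T+M_W)^{-1}(E_i)\rangle|\le1/t_{ji}\qquad(i,j\in\{1,2\}). \tag{9}$$

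*Step 2: test matrices.* Let $U\in R^{k_1\times k_2}$ with $\|U\|_\infty\le1$, and let $a_1,a_2>0$. In $\mathcal S^\nu$, put
$$Z:=\begin{bmatrix}0&U\\U^T&0\end{bmatrix},\qquad B:=\begin{bmatrix}a_1I&0\\0&a_2\big(U^TU+\frac{k_1}{k_2}I\big)\end{bmatrix},\qquad P:=B+Z.$$
Then $B\succeq0$ and $\langle E_j,B\rangle\le2k_1a_j$. Taking Schur complements of the first block shows that
$$P_1:=P+E_2/a_1\quad\text{and}\quad P_2:=P+E_1/a_2$$
are positive definite in $\mathcal S^\nu$. The numbers $a_1,a_2$ will be chosen separately in the next two steps.

*Step 3: a representation through $\Lambda$.* We claim that there are $X,Y,B\succeq0$ in $\mathcal S^\nu$ with
$$Y=\Lambda(X-B-Z),\qquad\langle E_j,X+Y+B\rangle\le6\sqrt{k_1/t_{ij}}\quad\text{for }\{i,j\}=\{1,2\}. \tag{10}$$

Take $a_j=(k_1t_{ij})^{-1/2}$ for $\{i,j\}=\{1,2\}$. For $s>0$, let $X_s$ solve SDLCP$(L,sE_0-L(P))$, and put $Y_s=L(X_s-P)+sE_0$. The pair $(P_j,sE_0)$ is complementary. Applying (8) to the secant $(X_s-P_j,\,Y_s-sE_0)$, with $\sigma=1/a_j$, gives
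$$\langle E_j,X_s\rangle\le2k_1a_j+\frac1{a_jt_{ij}}=3\sqrt{k_1/t_{ij}}. \tag{11}$$

As $s\to\infty$, we have $\|X_s\|=o(s)$. Otherwise a subsequence of $X_s/\|X_s\|$ would converge to a nonzero solution of SDLCP$(L,\sigma E_0)$ for some $\sigma\ge0$, whereas $0$ is the unique solution of that problem. From $\langle X_s,Y_s\rangle=0$ we now get
$$\langle E_0,X_s\rangle=-\frac1s\langle X_s,L(X_s-P)\rangle=o(1+\|X_s\|).$$
By (11), $\|X_s\|\le\operatorname{trace}X_s\le\langle E_0,X_s\rangle+O(1)$. Hence $X_s$ is bounded and $\langle E_0,X_s\rangle\to0$.

Let $X$ be a limit point of $X_s$. Then $X\succeq0$ and $X\in\mathcal S^\nu$. The matrix $Y:=\Lambda(X-P)$ is a limit of the blocks $(Y_s)_{\alpha\alpha}$, so $Y\succeq0$. Since $\langle E_j,Y\rangle=\langle E_j,X-B\rangle$, (10) follows from (11).

*Step 4: a representation through $\Lambda^T$.* We claim that there are also $X,Y,B\succeq0$ in $\mathcal S^\nu$ with
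$$Y=\Lambda^T(X)+B+Z,\qquad\langle E_j,X+Y+B\rangle\le6\sqrt{k_1/t_{ji}}\quad\text{for }\{i,j\}=\{1,2\}. \tag{12}$$

Take $a_j=(k_1t_{ji})^{-1/2}$ for $\{i,j\}=\{1,2\}$. For $\mu>0$, define
$$F_\mu(X):=\mu X^{-1}-\Lambda^T(X)$$
on the positive definite matrices in $\mathcal S^\nu$. Its derivative at $X$ is $-(\Lambda^T+M_W)$ with $W=\sqrt\mu\,X^{-1}$. This map is invertible, so the range of $F_\mu$ is open.

For $X,X'\succ0$, the pair $(X-X',\,\mu X^{-1}-\mu X'^{-1})$ belongs to $\mathcal F$, as one sees after a congruence that makes $X$ and $X'$ diagonal. So $F_\mu(X)-F_\mu(X')=-(\Lambda^T+M_W)(X-X')$ for some $W\succ0$. By (9), for all $i,j\in\{1,2\}$,
$$F_\mu(X)-F_\mu(X')=\sigma E_i\quad\Longrightarrow\quad|\langle E_j,X-X'\rangle|\le|\sigma|/t_{ji}. \tag{13}$$

Suppose that $F_\mu(X)$ ranges over a bounded part of a line $Q+RE_i$. By (13), the trace of $X$ stays bounded. So does $\mu X^{-1}=F_\mu(X)+\Lambda^T(X)$, and therefore $X$ stays in a compact set of positive definite matrices. Thus the range of $F_\mu$ meets the line in a set that is both open and closed. *If the range meets such a line, it contains the line.*

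Since $P_j\succ0$, the implicit function theorem gives, for small $\mu$, a solution $Y_j$ of $Y_j-\mu\Lambda^T(Y_j^{-1})=P_j$ that tends to $P_j$ as $\mu\to0$. Then $X_j:=\mu Y_j^{-1}$ satisfies $F_\mu(X_j)=P_j$ and $X_j\to0$. By the preceding paragraph, $P=F_\mu(X_\mu)$ for some $X_\mu\succ0$. Comparing $X_\mu$ with each $X_j$ in (13) gives
$$\langle E_j,X_\mu\rangle\le\frac1{a_jt_{ji}}+o(1)=\sqrt{k_1/t_{ji}}+o(1)\qquad(\{i,j\}=\{1,2\}).$$

Let $X$ be a limit point of $X_\mu$ as $\mu\to0$. Then $X\succeq0$, and $Y:=\Lambda^T(X)+P$ is a limit of the matrices $\mu X_\mu^{-1}$, so $Y\succeq0$. Since $\langle E_j,Y\rangle=\langle E_j,X+B\rangle$, we obtain (12).

*Step 5: balancing the two blocks.* Let $G=\lambda E_1+\lambda^{-1}E_2\in\mathcal S^\nu$ with $\lambda=(t_{21}/t_{12})^{1/8}$. Put
$$\Lambda_1:=M_G\,\Lambda\,M_G^{-1},\qquad\delta:=12\sqrt{k_1}\,(t_{12}t_{21})^{-1/4}.$$
The map $M_G$ fixes $Z$ and multiplies the two diagonal blocks by $\lambda^2$ and $\lambda^{-2}$. Apply $M_G$ to the matrices in (10), and $M_G^{-1}$ to those in (12). Both identities then hold with $\Lambda_1$ in place of $\Lambda$, and in both cases $\operatorname{trace}(X+Y+B)\le\delta$.

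In $\mathcal S^\nu\times\mathcal S^\nu$, consider
$$\mathcal G=\{(H,\Lambda_1(H)):H\in\mathcal S^\nu\},\qquad\mathcal G^\perp=\{(\Lambda_1^T(H),-H):H\in\mathcal S^\nu\}.$$
The first identity says that $(Z,0)\in(X-B,Y)+\mathcal G$. The second says that $(Z,0)\in(Y-B,-X)+\mathcal G^\perp$. So $(Z,0)$ is within distance $\delta$ of each of $\mathcal G$ and $\mathcal G^\perp$ in the norm $\|H\|_1+\|K\|_1$.

The dual norm of $\xi=(A,A')$ is $|\xi|:=\max\{\|A\|_\infty,\|A'\|_\infty\}$. Write $\xi=\xi'+\xi''$ with $\xi'\in\mathcal G$ and $\xi''\in\mathcal G^\perp$. We have shown that, for every $\xi$ and every $U$ with $\|U\|_\infty\le1$,
$$\langle Z,A\rangle\le\delta\,(|\xi'|+|\xi''|).$$
Let $A_{12}$ be the upper right block of $A$. Choosing $U=A_{12}/|\xi|$ gives
$$2\|A_{12}\|^2\le\delta\,|\xi|\,(|\xi'|+|\xi''|). \tag{14}$$

*Step 6: averaging.* Let $\xi$ be a standard Gaussian vector in $\mathcal S^\nu\times\mathcal S^\nu$. The left side of (14) has mean $k_1k_2$. The components $\xi'$ and $\xi''$ are independent and centered, so Jensen's inequality shows that $\mathbb E|\xi'|^2$ and $\mathbb E|\xi''|^2$ are at most $\mathbb E|\xi|^2$.

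The standard bound $\mathbb E\|A\|_\infty^2\le C\nu$ for a symmetric Gaussian matrix [14, Section 4.4] gives $\mathbb E|\xi|^2\le Ck_2$. By (14) and the Cauchy–Schwarz inequality, $k_1k_2\le C\delta k_2$. Substituting the value of $\delta$ proves the theorem. $\square$

## 5. THE ORDER OF A LIFT

We return to $\mathcal V=R^m$ and enlarge the class of constructions.

DEFINITION 6. A *scheme of order $n$* for $R^m$ consists of

(a) orthogonal projections $E_1,\dots,E_m\in\mathcal S^n$ of ranks $k_i\ge1$, with $E_iE_j=0$ for $i\ne j$;

(b) positive diagonal matrices $D_1,D_2\in R^{m\times m}$;

(c) a linear map $L_0$ on $\mathcal S^n$ with $L_0(E_i)=L_0^T(E_i)=0$ for all $i$.

With $Jx:=\sum_ix_iE_i/\sqrt{k_i}$, the *lift* of $M\in R^{m\times m}$ is
$$L^M:=JD_1MD_2J^T+L_0 .$$
The scheme is *block preserving* if, for all $i\ne j$, the map $L_0$ leaves the subspace $(E_i+E_j)\,\mathcal S^n\,(E_i+E_j)$ invariant.

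In any scheme, $x$ solves LCP$(M,q)$ if and only if $JD_2^{-1}x$ solves SDLCP$(L^M,JD_1q)$. The relaxation (5) has $L_0=\mathrm{Id}-JJ^T$, and the basic construction of [12] has $L_0=0$. Both are block preserving.

We may always assume that $D_1D_2=I$. Indeed, let $G=I+\sum_i(g_i-1)E_i$ with $g_i>0$. By (3), passing from $L^M$ to $M_GL^MM_G$ preserves **GUS**. This multiplies both $D_1$ and $D_2$ by $\operatorname{diag}(g_i^2)$, and it keeps a block preserving scheme block preserving. From now on,
$$D_1=D_2^{-1}=\operatorname{diag}(d_1,\dots,d_m).$$
Then $L^I$ and its adjoint fix every $E_i$, and
$$L^{I+\tau e_ie_j^T}=L^I+\frac{\tau\,d_i}{d_j\sqrt{k_ik_j}}\,E_i\otimes E_j, \tag{15}$$
where $e_1,\dots,e_m$ are the coordinate vectors.

THEOREM 7. *For $m\ge2$ and $\kappa\ge2$, let $n(m,\kappa)$ be the least order of a single scheme in which $L^M$ has the **GUS**-property for every $m\times m$ **P**-matrix $M$ with $\kappa(M)\le\kappa$. Then*
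$$(c\kappa)^{2(m-1)}\le n(m,\kappa)\le(C\kappa\log\kappa)^{2(m-1)}.$$
*The same bounds hold with $\mathbf P_2$ in place of **GUS**.*

*Proof.* Corollary 4 gives the upper bound for both properties, since $\sum_i\rho^{\,i-1}\le2\rho^{\,m-1}$. By (1), it suffices to prove the lower bound for **GUS**.

Let $M=I+\tau e_ie_j^T$, with $|\tau|\le\frac12$ if $i=j$. This is a **P**-matrix, and for $D\in\mathcal D$,
$$(I+(M-I)D)^{-1}(M-I)=\frac{\tau\,e_ie_j^T}{1+\tau\,e_j^TDe_i}.$$
So $\kappa(M)=|\tau|$ if $i\ne j$, and $\kappa(M)\le1$ if $i=j$.

Fix $i\ne j$ with $k_i\le k_j$. By (15), Theorem 5 applies to $L^I$ and the projections $E_i,E_j$, with $t_{12}t_{21}=\kappa^2/(k_ik_j)$. It gives
$$k_j/k_i\ge\kappa^2/C_1 .$$
Arranging the ranks in increasing order, we find that the largest is at least $(\kappa^2/C_1)^{m-1}$. $\square$

The matrices used in this proof are triangular, and each one separately becomes positive definite after a diagonal rescaling. We next combine them into a single **P**-matrix for which rescaling does not help.

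For integers $\ell\ge2$ and $\chi\ge1$, put $\gamma=\chi+\ell$. Let $N$ be the $\ell\times\ell$ matrix with zeros on the diagonal and ones elsewhere. Define
$$M(\ell,\chi):=\begin{bmatrix}I&2\chi I&-\chi I&0\\0&I&-I&0\\0&0&I&\gamma I-N\\-I&0&-\gamma I&I\end{bmatrix}\in R^{4\ell\times4\ell}.$$

THEOREM 8. *The matrix $M(\ell,\chi)$ is a **P**-matrix. If its lift in some block preserving scheme of order $n$ has the **GUS**-property, then*
$$n\ge(c\chi)^{2(\ell-1)}.$$

*Proof.* Write $M=M(\ell,\chi)$, and write vectors as $w=(x,z,u,v)$ with $x,z,u,v\in R^\ell$.

Suppose that $w_a(Mw)_a\le0$ for every coordinate $a$. Then $w_a$ lies between $0$ and $((I-M)w)_a$. In particular, $z_i$ lies between $0$ and $u_i$, so
$$|x_i|\le\chi|2z_i-u_i|\le\chi|u_i|.$$
Since $v_i$ lies between $0$ and $\gamma u_i+x_i$, it follows that $u_iv_i>0$ whenever $v_i\ne0$. On the other hand, $u_i$ lies between $0$ and $\sum_{j\ne i}v_j-\gamma v_i$. If $|v_i|$ is maximal, this gives $u_iv_i\le0$. Hence $v=0$, and then $u=z=x=0$. So $M$ is a **P**-matrix.

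Now let $L^M$ have the **GUS**-property. Fix $i\ne j$, and let $\pi$ consist of the two coordinates $x_i,x_j$. Because the scheme is block preserving, it restricts to a scheme for $R^2$ on the matrices supported in the two blocks indexed by $\pi$. Let $\beta$ be a set of coordinates disjoint from $\pi$, let $\Delta$ be a nonnegative diagonal matrix indexed by $\beta$, and put
$$S:=M_{\pi\pi}-M_{\pi\beta}(M_{\beta\beta}+\Delta)^{-1}M_{\beta\pi}.$$
The inverse exists because $M_{\beta\beta}+\Delta$ is a **P**-matrix. We claim that the lift $L^S$ in the restricted scheme has the **GUS**-property.

Let $(H,L^S(H))$ be a secant. Define $w$ by
$$w_\pi=(D_2J^TH)_\pi,\qquad w_\beta=-(M_{\beta\beta}+\Delta)^{-1}M_{\beta\pi}w_\pi,$$
with all other coordinates zero. Then $(Mw)_\pi=Sw_\pi$ and $(Mw)_\beta=-\Delta w_\beta$. In particular, $w_a(Mw)_a\le0$ for all $a\notin\pi$. Put
$$\widetilde H:=H+\sum_{a\notin\pi}\frac{d_aw_a}{\sqrt{k_a}}E_a,\qquad\text{so that}\qquad L^M(\widetilde H)=L^S(H)+\sum_{a\notin\pi}\frac{d_a(Mw)_a}{\sqrt{k_a}}E_a .$$
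The pair $(\widetilde H,L^M(\widetilde H))$ is a direct sum of secants. By (3), $\widetilde H=0$, so $H=0$. This proves the claim.

For $|s|\le\frac12$, let $\Delta$ have the single nonzero entry $(1-s)/(1+s)$, at the coordinate $z_i$. The equation $(Mw)_\beta=-\Delta w_\beta$ then gives $2z_i-u_i=su_i$. We make two choices of $\beta$.

- For $\beta=\{z_i,u_i,v_j\}$, the remaining equations give $u_i=v_j=x_j$. Hence $S=I+s\chi\,e_ie_j^T$.
- For $\beta=\{z_i,u_i,v_i\}$, they give $u_i=-\gamma x_i/(1+\gamma^2)$. Hence $S=I-\dfrac{s\chi\gamma}{1+\gamma^2}\,e_ie_i^T$.

The same holds with $i$ and $j$ interchanged. Let $k_i,k_j$ be the ranks attached to $x_i,x_j$. By (15), Theorem 5 applies in the restricted scheme with $t_{12}t_{21}=\chi^2/(4k_ik_j)$. So the larger of the two ranks is at least $\chi^2/(4C_1)$ times the smaller. This holds for every pair among $x_1,\dots,x_\ell$, and the bound follows. $\square$

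**Remark.** For a sufficiently large fixed $\chi$, Theorem 8 gives integer **P**-matrices of order $m=4\ell$, with entries of size $O(m)$, whose block preserving **GUS** lifts all have order $2^{\Omega(m)}$. For $\ell=2$ and $\chi\to\infty$, it shows that the least order of such a lift is unbounded already among $8\times8$ **P**-matrices.

## 6. CONCLUDING REMARKS

Every **P**-matrix problem sits inside a semidefinite problem with the $\mathbf P_2$-property, so the semidefinite theory of global uniqueness contains the classical one. Within the schemes of Definition 6, a common lift of all $m\times m$ **P**-matrices with $\kappa(M)\le\kappa$ needs, and can be achieved with, order $\kappa^{(2+o(1))(m-1)}$ as $\kappa\to\infty$.

Three questions remain open. We do not know whether the logarithm in Theorem 7 is needed. We do not know whether Theorem 8 holds without block preservation, that is, when $L_0$ is both arbitrary and chosen for the matrix. Finally, our lower bounds concern lifts in the sense of Definition 6, and do not decide whether some other kind of polynomial-time reduction takes the **P**-matrix LCP to a globally uniquely solvable problem on a single semidefinite cone.

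## REFERENCES

1. M. Caspers, S. Montgomery-Smith, D. Potapov, F. Sukochev, The best constants for operator Lipschitz functions on Schatten classes, J. Funct. Anal. 267 (2014) 3557–3579.

2. X. Chen, H. Qi, Cartesian P-property and its applications to the semidefinite linear complementarity problem, Math. Prog. 106 (2006) 177–201.

3. X. Chen, S. Xiang, Computation of error bounds for P-matrix linear complementarity problems, Math. Prog. 106 (2006) 513–525.

4. R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, Boston, 1992.

5. E.B. Davies, Lipschitz continuity of functions of operators in the Schatten classes, J. London Math. Soc. 37 (1988) 148–157.

6. M.S. Gowda, Y. Song, On semidefinite linear complementarity problems, Math. Prog. 88 (2000) 575–587.

7. M.S. Gowda, Y. Song, Semidefinite relaxations of linear complementarity problems, Technical Report, University of Maryland, Baltimore County, 2002.

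8. M.S. Gowda, Y. Song, G. Ravindran, On some interconnections between strict monotonicity, globally uniquely solvable, and P properties in semidefinite linear complementarity problems, Linear Algebra Appl. 370 (2003) 355–368.

9. I. Jeyaraman, V. Vetrivel, On the Lipschitzian property in linear complementarity problems over symmetric cones, Linear Algebra Appl. 435 (2011) 842–851.

10. Yu.E. Nesterov, M.J. Todd, Self-scaled barriers and interior-point methods for convex programming, Math. Oper. Res. 22 (1997) 1–42.

11. T. Parthasarathy, D. Sampangi Raman, B. Sriparna, Relationship between strong monotonicity property, $P_2$-property, and the GUS-property in semidefinite linear complementarity problems, Math. Oper. Res. 27 (2002) 326–331.

12. S. Pratihar, M.S. Gowda, K.C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322, 2026.

13. J. Tao, M.S. Gowda, Some P-properties for nonlinear transformations on Euclidean Jordan algebras, Math. Oper. Res. 30 (2005) 985–1004.

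14. R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.
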